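# Stochastic gradient method with a frozen ruin time: hidden convexity and global convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin proposed to optimize an insurance risk process by differentiating the simulated reserve at the moment of ruin, with that moment held fixed. This gradient is biased. We determine what the method solves when the initial capital is one of the decision variables, losses are convex in the other variables, and moment bounds hold.

For any adapted loss process, the ruin probability averaged along the iterations tends to the prescribed level. The averaged cost is asymptotically no larger than the optimum of the CVaR approximation.

For a random walk with an infinite or geometric horizon, the biased gradient is an exact subgradient of a hidden convex function. If the relative step in capital exceeds a sharp threshold, all cluster points satisfy the ruin constraint and their cost is within $b$ of the global minimum. Here $b$ bounds the mean excess of a one-period loss; the largest claim is such a bound. Achieving an error below $b/4$ is NP-hard. A modified method reaches the same guarantee at rate $N^{-1/2}$ in the number $N$ of simulations. The random walk results also cover excess-of-loss retentions with continuous claims and expected value premiums.

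**Key words:** ruin probability, chance constraint, stochastic gradient method, optimal stopping, reinsurance.

## 1 Introduction

An insurer chooses an initial capital $u$ and a vector $x$ of policy variables, such as shares of contracts or retentions, so as to

$$\text{minimize }[c(x)+u] \tag{1}$$

subject to

$$\psi(u,x)\le p,\qquad x\in X\subset R^n. \tag{2}$$

Here $c$ is the cost of the policy, $\psi$ is the ruin probability and $p\in(0,1)$. As a rule $\psi$ is nonconvex and is available only through simulation.

Ermoliev and Norkin [6, Section 2] proposed to work instead with a risk function. In our notation, with deficits counted as positive, it is

$$F(u,x)=c(x)+u+rD(u,x), \tag{3}$$

where $D$ is the expected deficit at ruin and $r$ is a risk parameter. Each iteration simulates one trajectory and differentiates the reserve at the ruin time as though that time did not depend on $(u,x)$. We call the result the *frozen gradient*. They indicated without proof that the approach amounts to a constraint on the probability of insolvency. They also observed that it usually takes about as many simulations as one evaluation of $F$.

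Their convergence theorem for generalized differentiable functions (see also [2]) does not apply to this procedure. The sample deficit jumps when the ruin time changes, and the mean frozen derivative can differ from the true one by an arbitrarily large factor (Example 2.1). We show that the bias is what makes the procedure work. Put $r=1/p$ and assume the moment bounds of Section 2.

1. For losses convex in $x$, with arbitrary dependence and horizon, the averaged ruin probability tends to $p$. The averaged cost does at least as well as the conditional value-at-risk (CVaR) approximation of (1), (2) (Theorem 4.1).
2. For a random walk with convex losses or excess-of-loss treaties, and an infinite or geometric horizon, the mean frozen gradient is a subgradient of a convex function after a change of variables. The minimizers of that function are feasible for (2) and globally optimal up to a mean deficit (Theorem 3.1).
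3. For these walks the procedure converges to the set of such minimizers under a sharp condition on the steps (Theorem 5.1). With one additional term it has the Monte Carlo rate $N^{-1/2}$ (Theorem 5.2).

Unbiased gradients of the ruin probability are available through Malliavin calculus [15], [13], but they lead to local methods for a nonconvex problem. Global guarantees come from convex safe approximations, chiefly CVaR [16], [11] and Lundberg's bound [1]. For random walks the approximation found here is at least as tight as both, and it improves on CVaR by exactly the expected maximal loss.

Our main tool is the solution of an optimal stopping problem by Darling, Liggett and Taylor [3]. Capital plus expected deficit, and its relation to the CVaR of the maximal loss, were studied as a risk measure by Trufin, Albrecher and Denuit [17] and by Mitric and Trufin [9]. The latter identify particular cases in which this measure rewards diversification. Losses at the ruin time are used for capital allocation in [5]. To our knowledge, the general convexity of this measure, its link with the frozen gradient and the convergence theorems below are new.

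Section 2 describes the model. Section 3 introduces the convex function behind the method. Sections 4 and 5 treat arbitrary processes and random walks, respectively. Section 6 lists the limitations.

## 2 Insurance risk processes and the frozen gradient

Time $t=0,1,\ldots$ counts claims or accounting periods, and $(\mathcal F_t)$ is a filtration with trivial $\mathcal F_0$. The process is followed at times $t<\zeta$. The horizon $\zeta\in\{1,2,\ldots,\infty\}$ is a stopping time that does not depend on $x$. For a fixed calendar horizon, $\zeta$ is the number of the first claim after it.

Let $S_t(x)$ be accumulated claims less premiums, and let $s_t(x)\in R^n$ be its pathwise gradient. Both are adapted and jointly measurable, with $S_0=0$ and $s_0=0$. Define

$$M(x)=\sup_{t<\zeta}S_t(x),\qquad m(x)=\mathbf EM(x),\qquad \tau=\tau(u,x)=\min\{t<\zeta:\ S_t(x)>u\}, \tag{4}$$

where $\min\emptyset=\infty$. In particular $\tau=0$ for $u<0$. Writing $\mathbf E[Y;A]$ for $\mathbf E[Y1_A]$, we have

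$$\psi(u,x)=\mathbf P(\tau<\infty)=\mathbf P(M(x)>u),\qquad D(u,x)=\mathbf E[S_\tau(x)-u;\ \tau<\infty]. \tag{5}$$

The required capital is $u_p(x)=\min\{u:\psi(u,x)\le p\}$. The optimal value of (1), (2) is denoted by $\mathrm{OPT}$.

**Assumption A.** The set $X$ is convex and compact. The function $c$ is convex, with measurable subgradients satisfying $\|c'(x)\|\le\Gamma$. For a nondecreasing random sequence $G_t$, the function $S_t$ is $G_t$-Lipschitz on $X$ and $\|s_t\|\le G_t$. For each $x\in X$, the time $\nu(x)=\sup\{t<\zeta:S_t(x)\ge0\}$ is a.s. finite, $m(x)<\infty$, and $\mathbf EG_{\nu(x)}^2\le\Gamma^2$.

This assumption is in force throughout. It implies that $M(x)$ is attained at a time $t\le\nu(x)$, and that $\tau\le\nu(x)$ when $\tau$ is finite. Hence

$$M(x)-M(y)\le G_{\nu(x)}\|x-y\|,\qquad \mathbf E(M(x)-M(y))^2\le2\Gamma^2\|x-y\|^2. \tag{6}$$

In particular, $m$ has a Lipschitz constant $\ell\le\Gamma$ on $X$.

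We call the losses *convex* if

$$S_t(y)\ge S_t(x)+\langle s_t(x),y-x\rangle,\qquad x,y\in X. \tag{7}$$

This holds when $x$ consists of retained shares of risks or of their layers, however the risks depend on each other.

The process is a *random walk* if $(\mathcal F_t)$ is generated by i.i.d. elements $\theta_1,\theta_2,\ldots$ and

$$S_t(x)=\sum_{i\le t}Z(x,\theta_i),\qquad s_t(x)=\sum_{i\le t}z(x,\theta_i),\qquad \zeta=\min\{t\ge1:\theta_t\in\Theta_0\}.$$

The set $\Theta_0$ of terminating outcomes may be empty. This includes the Cramér–Lundberg and Sparre Andersen models with an infinite or an independent exponential horizon.

Let $G(\theta)$ bound both $\|z(\cdot,\theta)\|$ and the Lipschitz constant of $Z(\cdot,\theta)$. If $\mathbf P(\theta\in\Theta_0)>0$, the conditions on $S_t$ in Assumption A follow from $\mathbf EZ^+<\infty$ and $\mathbf EG^2<\infty$. For an infinite horizon they hold if the drift is uniformly negative and $Z,G$ have moments of all orders, uniformly in $x$. Indeed, $\mathbf P(S_t\ge0)$ then decays faster than any power of $t$, and $\mathbf EG_\nu^2\le\sum_t\mathbf E[G_t^2;S_t\ge0]$.

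We consider two kinds of random walks.

- A *convex walk* is one that satisfies (7).
- In an *excess-of-loss walk*, $\theta$ consists of a line of business $j\in\{1,\ldots,n\}$, a claim $L\ge0$, a waiting time $w$ and the termination indicator. Given $j$, the claim has a continuous distribution and is independent of the last two components. The policy variables are $x_j=\mathbf E[\min\{L,d_j\}\mid j]$, where $d_j$ is the retention. We assume that $\mathbf P(L>d_j\mid j)$ is bounded away from zero on $X$, so $d_j$ is a continuously differentiable function of $x_j$. The net premium rate $a(x)$ is affine, as under the expected value principle. Thus
$$Z=\min\{L,d_j\}-a(x)w,\qquad z=\frac{1\{L>d_j\}}{\mathbf P(L>d_j\mid j)}\,e_j-w\nabla a .$$
These losses are not convex in $x$.

The frozen gradient of (3) has the components

$$\eta=1-r\,1\{\tau<\infty\},\qquad \xi=c'(x)+r\,s_\tau(x)\,1\{\tau<\infty\}. \tag{8}$$

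They satisfy $|\eta|\le r$ and $\mathbf E\|\xi\|^2\le(1+r)^2\Gamma^2$. Let $\eta^k,\xi^k$ be computed at $(u^k,x^k)$ from an independent simulation. The method is

$$x^{k+1}=\Pi_X(x^k-\rho_k\xi^k), \tag{9}$$

$$u^{k+1}=\Pi_{[-B,B]}(u^k-\kappa_k\rho_k\eta^k), \tag{10}$$

with $x^0\in X$, $|u^0|\le B$ and positive deterministic $\rho_k,\kappa_k$. The proposal in [6] has $\kappa_k=1$. We fix

$$B>\frac{r(r+1)}{r-1}\,\bar m,\qquad \bar m=\max_Xm. \tag{11}$$

**Example 2.1** Let claims be exponential with mean 1 and arrive at Poisson rate 1. Let the premium rate be $1+\beta$, with no horizon. Then (see [1]) for $u\ge0$

$$\psi(u)=D(u)=\frac{e^{-\beta u/(1+\beta)}}{1+\beta},\qquad m=\frac1\beta .$$

The frozen derivative of the deficit in $u$ has mean $-\psi$. The true derivative is $-\beta\psi/(1+\beta)$.

## 3 Stopping time risk functions

Recall from [16] that

$$\mathrm{CVaR}(x)=\min_u\{u+r\mathbf E(M(x)-u)^+\}.$$

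The minimum is attained exactly at the *quantiles*, that is, at those $u$ for which

$$\mathbf P(M(x)>u)\le p\le\mathbf P(M(x)\ge u). \tag{12}$$

They lie in $[0,rm(x)]$, and the smallest is $u_p(x)$.

**Definition 3.1** *Let $\sigma$ range over stopping times such that $\sigma<\zeta$ whenever $\sigma<\infty$. Put*

$$V(K,x)=\sup_\sigma\mathbf E[S_\sigma(x)-K;\ \sigma<\infty], \tag{13}$$

$$J(x)=\inf_K\{K+rV(K,x)\},\qquad \Phi(K,x)=c(x)+K+rV(K,x),\qquad \Phi^*=\inf_{R\times X}\Phi. \tag{14}$$

The expectations are defined because $S_\sigma\le M$. The choices $\sigma=0$ and $\sigma=\infty$ give $V\ge(-K)^+$. For convex losses, $V$ is a supremum of convex functions, so $V$, $\Phi$ and $J$ are convex. Subdifferentials of $\Phi$ are taken relative to $R\times X$.

**Lemma 3.1** *Every quantile $u$ satisfies $u\le J(x)\le\mathrm{CVaR}(x)$.*

*Put $M_t=\sup_{t\le i<\zeta}(S_i(x)-S_t(x))$. Suppose that there are constants $m_\pm$ with $m_-\le\mathbf E[M_t\mid\mathcal F_t]\le m_+$ on $\{t<\zeta\}$ for all $t$. Then*

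$$J(x)\le u+rD(u,x)+m_+-m_-\qquad\text{whenever }\psi(u,x)\le p. \tag{15}$$

**Proof.** Let $u$ be a quantile. For $K\le u$, stopping when $S_t\ge u$ for the first time gives $V(K,x)\ge p(u-K)$. For $K>u$ use $V\ge0$. In both cases $K+rV\ge u$. The bound by CVaR follows from $V(K,x)\le\mathbf E(M-K)^+$.

Since $S_\sigma+M_\sigma\le M$, we have

$$\mathbf E[S_\sigma-K;\sigma<\infty]\le\mathbf E[S_\sigma+M_\sigma-m_--K;\sigma<\infty]\le\mathbf E(M-m_--K)^+ .$$

On $\{\tau<\infty\}$ we have $M=S_\tau+M_\tau$, so $\mathbf E(M-u)^+\le D+m_+\psi$. Taking $K=u-m_-$ in (14) gives (15). □

Thus $J(x)\le u$ is a safe approximation of (2), never more conservative than $\mathrm{CVaR}(x)\le u$. For random walks much more is true.

**Theorem 3.1** *Consider a convex or an excess-of-loss walk.*

*(a) The functions $V,\Phi,J$ are convex, and $J=\mathrm{CVaR}-m$.*

*(b) For all $u\in R$ and $x\in X$, the frozen gradient at $(u,x)$ satisfies*

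$$(\mathbf E\eta,\mathbf E\xi)\in\partial\Phi(u-m(x),x). \tag{16}$$

*(c) Call $(u,x)$ a* solution *if $(u-m(x),x)$ minimizes $\Phi$. Solutions exist. Each satisfies (2) and*

$$c(x)+u\le\Phi^*\le\inf\{F(v,y):\ \psi(v,y)\le p,\ y\in X\}. \tag{17}$$

*If $M(x)$ has no atom at $u$, then $\psi(u,x)=p$, and $(u,x)$ is a global minimizer of $F$ subject to (2).*

*(d) Let $b\ge0$, and suppose that $\mathbf E[Z-v\mid Z>v,\ \theta\notin\Theta_0]\le b$ for all $x\in X$ and all $v\ge0$ for which it is defined. This holds, for example, if $Z\le b$. Then $\Phi^*\le\mathrm{OPT}+b$.*

The proof rests on the fact that the ruin time of a random walk is an optimal stopping time. This is due to Darling, Liggett and Taylor [3]. We include the argument, with termination allowed.

**Lemma 3.2** *Fix any random walk with $m<\infty$. The supremum in (13) is attained at $\tau(K+m)$, and*

$$V(K)=\mathbf E(M-m-K)^+. \tag{18}$$

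*The function $\varphi(s)=V(K-s)$ is convex and nondecreasing, and it satisfies*

$$\varphi(s)\ge(s-K)^+,\qquad \mathbf E[\varphi(s+Z);\ \theta\notin\Theta_0]\le\varphi(s),\qquad s\in R. \tag{19}$$

*Conversely, every measurable $\varphi$ satisfying (19) has $\varphi(0)\ge V(K)$.*

**Proof.** On $\{\sigma<\infty\}$, the variable $M_\sigma$ is independent of $\mathcal F_\sigma$ and has the law of $M$. Therefore

$$\mathbf E[S_\sigma-K;\sigma<\infty]=\mathbf E[S_\sigma+M_\sigma-m-K;\sigma<\infty]\le\mathbf E(M-m-K)^+ .$$

For $\sigma=\tau(K+m)$ there is equality. Indeed, $\{\sigma<\infty\}=\{M>K+m\}$, and $M=S_\sigma+M_\sigma$ on this event.

The first inequality in (19) is Jensen's. The second follows from $M\ge S_1+M_1$ on $\{\zeta>1\}$. Conversely, (19) makes $\varphi(S_t)1\{t<\zeta\}$ a nonnegative supermartingale, and optional stopping gives $\varphi(0)\ge V(K)$. □

**Proof of Theorem 3.1.** $1^0$. Formula (18) gives $J=\mathrm{CVaR}-m$. For a convex walk, convexity was noted above.

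For an excess-of-loss walk, let $(K,x)=\lambda(K',x')+(1-\lambda)(K'',x'')$ with $0\le\lambda\le1$. Consider the auxiliary walk with increments

$$\bar Z=\lambda Z(x',\theta)+(1-\lambda)Z(x'',\theta)=\bar L-a(x)w,\qquad \bar L=\lambda\min\{L,d_j'\}+(1-\lambda)\min\{L,d_j''\}.$$

Its maximum is integrable. By (13), its value function satisfies

$$\bar V(K)\le\lambda V(K',x')+(1-\lambda)V(K'',x'').$$

We have $\bar L\le L$ and $\mathbf E[\bar L\mid j]=x_j$. Put $L_d=\min\{L,d_j\}$. For any convex $h$ with right derivative $h'$,

$$h(\bar L)-h(L_d)\ge h'(L_d)(\bar L-L_d)\ge h'(d_j)(\bar L-L_d).$$

The second inequality is an equality if $L>d_j$. Otherwise it follows from $\bar L\le L_d$ and $h'(L_d)\le h'(d_j)$. The right side has conditional mean zero given $j$. This is the classical comparison of Ohlin [12].

Apply it to $h(v)=\bar V(K-s-v+a(x)w)$, conditionally on $j$, $w$ and the termination indicator. It shows that $\varphi(s)=\bar V(K-s)$ satisfies (19) for $Z(x,\theta)$ as well as for $\bar Z$. By Lemma 3.2, $V(K,x)\le\bar V(K)$. This proves (a).

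$2^0$. Fix $(u,x)$, put $K=u-m(x)$, and keep $\tau=\tau(u,x)$ fixed. By Lemma 3.2, the function

$$f(K',y)=\mathbf E[S_\tau(y)-K';\ \tau<\infty]$$

satisfies $f\le V$, with equality at $(K,x)$. Put $g=(-\psi,\mathbf E[s_\tau(x);\tau<\infty])$.

For a convex walk, $g$ is a subgradient of $f$ at $(K,x)$ by (7), and hence a subgradient of $V$.

For an excess-of-loss walk, almost surely no claim equals its retention. By dominated convergence, the derivative of $f$ at $(K,x)$ in any feasible direction $e$ is $\langle g,e\rangle$. The directional derivative of $V$ is at least this large. Since $V$ is convex, $g$ is again a subgradient. This proves (b).

$3^0$. By (18),

$$\Phi(u-m(x),x)=c(x)-m(x)+u+r\mathbf E(M(x)-u)^+ . \tag{20}$$

Hence $(u,x)$ is a solution exactly when $x$ minimizes the continuous function $c+J$ and $u$ is a quantile. So solutions exist and satisfy (2). Lemma 3.1 with $m_-=m_+=m$ gives (17).

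If there is no atom at $u$, then (12) gives $\psi=p$. Since $\mathbf E(M-u)^+=D+m\psi$, expression (20) then equals $F(u,x)$. This proves (c).

$4^0$. Let $u\ge0$. Condition on $\mathcal F_{t-1}$ on the event that neither ruin nor termination has occurred before $t$, and apply the hypothesis with $v=u-S_{t-1}$. This gives $\mathbf E[S_t-u;\tau=t]\le b\,\mathbf P(\tau=t)$. Hence $rD\le b$ at every point satisfying (2), and (d) follows from (17). □

**Remark 3.1** At interior points where $c,D,\psi,m$ are differentiable, (16) and the identity $V(u-m(x),x)=D+m\psi$ give

$$(\mathbf E\eta,\mathbf E\xi)=\nabla F(u,x)+r\,m(x)\nabla\psi(u,x).$$

The bias is therefore a Lagrange multiplier term for constraint (2).

**Remark 3.2** Both $\mathrm{CVaR}$ and $m$ are convex for a convex walk, so the convexity of their difference is not evident without (13). The same representation shows that $J$ is subadditive and positively homogeneous in the increment $Z$, whatever the dependence between lines of business within a period.

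The next two statements show in what sense $J$ is best possible. Call $\varphi$ a *convex certificate* for capital $u$ if it is nonnegative, convex and nondecreasing, satisfies the second inequality in (19), and has $\varphi(0)\le p$ and $\varphi(u)\ge1$. The supermartingale inequality then gives $\psi(u,x)\le p$. Lundberg's bound is the case $\varphi(s)=e^{R(s-u)}$, where $R$ is the adjustment coefficient.

**Proposition 3.1** *For a random walk with $m(x)>0$, the least capital that has a convex certificate is $J(x)$.*

**Proof.** Let $\varphi$ certify $u$, and let $\alpha$ be a subgradient of $\varphi$ at $u$. Then $\alpha>0$, and $\varphi(s)\ge\alpha(s-K)^+$ with $K=u-1/\alpha$. Lemma 3.2 gives $\alpha V(K)\le p$. Hence $J\le K+rV(K)\le u$.

Conversely, take $K=u_p-m$, so that $J=K+rV(K)$. Restarting the walk when it first reaches $[u_p,\infty)$ shows that

$$V(K)=\mathbf E(M-u_p)^+\ge m\,\mathbf P(M\ge u_p)\ge pm>0.$$

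By Lemma 3.2, $\varphi(s)=pV(K-s)/V(K)$ certifies $J$. □

This is the analogue for ruin of the optimality of CVaR among convex generating functions [11]. In Example 2.1, with $p\le\psi(0)$, we get $J=u_p+1$, whereas $\mathrm{CVaR}=u_p+1+1/\beta$.

**Proposition 3.2** *Fix an integer $r\ge2$. Consider convex walks on $X=[0,1]^n$ with $c=0$, finitely many equally likely outcomes, and increments $0\le Z\le1$ that are positive parts of affine functions. It is NP-hard to find $x$ with $u_p(x)<\mathrm{OPT}+1/4$.*

**Proof.** Take a 3-SAT formula in $n$ variables, and give its literals the values $x_i$ and $1-x_i$. Introduce the following outcomes:

- $(r-1)n$ terminating outcomes;
- for each variable, two outcomes with losses $x_i$ and $1-x_i$;
- for each clause, one outcome with loss $(1-\text{sum of its literals})^+$.

If $q$ nonterminating outcomes have loss greater than $u\ge0$, then $\psi(u,x)\ge q/(q+(r-1)n)$, with equality for $u=0$. At a satisfying assignment, $q=n$ for $u=0$. So $\mathrm{OPT}=0$ for a satisfiable formula.

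Now let $u=u_p(x)<1/4$. Then $q\le n$. Each variable contributes at least one outcome to $q$, so each contributes exactly one and no clause contributes. Thus every $x_i$ is within $u$ of 0 or 1. A clause violated by the rounded assignment would have loss at least $1-3u>u$. Hence rounding $x$ satisfies the formula. □

## 4 Frozen gradient method for arbitrary dependent processes

Here no independence is assumed and the horizon may be fixed. Let

$$\kappa_k\text{ be nondecreasing},\qquad \sum_k\rho_k=\infty,\qquad \sum_k\kappa_k^2\rho_k^2<\infty. \tag{21}$$

**Theorem 4.1** *Let the losses be convex and let (21) hold. Then method (9), (10) satisfies a.s.*

$$\lim_{N\to\infty}\frac{\sum_{k<N}\rho_k\psi(u^k,x^k)}{\sum_{k<N}\rho_k}=p,\qquad \limsup_{N\to\infty}\frac{\sum_{k<N}\rho_kF(u^k,x^k)}{\sum_{k<N}\rho_k}\le\Phi^*. \tag{22}$$

*If also $\kappa_k\to\infty$, then a.s. every cluster point $(u,x)$ satisfies (12), hence (2), and at least one has $c(x)+u\le\Phi^*$.*

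By Lemma 3.1, $\Phi^*\le\min_X(c+\mathrm{CVaR})$. Inequality (15) compares $\Phi^*$ with the constrained minimum of $F$. The method competes with the optimal stopping value without solving a stopping problem. The reason is the following inequality.

**Lemma 4.1** *For convex losses, the frozen gradient at $(u,x)$ satisfies, for all $K\in R$ and $y\in X$,*

$$\langle\mathbf E\xi,x-y\rangle+(u-K)\mathbf E\eta\ge F(u,x)-\Phi(K,y).$$

**Proof.** By (7), (5) and (13),

$$\begin{aligned}\langle\mathbf E\xi,x-y\rangle&\ge c(x)-c(y)+r\mathbf E[S_\tau(x)-S_\tau(y);\tau<\infty]\\&\ge c(x)-c(y)+r\,(u\psi+D-V(K,y)-K\psi).\end{aligned}$$

Add $(u-K)\mathbf E\eta=(u-K)(1-r\psi)$. □

We also use a special case of a theorem of Davis, Drusvyatskiy, Kakade and Lee.

**Lemma 4.2** *([4, Theorem 3.2]). Let $Y$ be convex and compact, and let $H$ be a multivalued mapping on $Y$ with closed convex values. Let $w^{k+1}=w^k+\alpha_k(y^k+e^k)\in Y$, where $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Assume that $\{y^k\}$ is bounded, that $\sum\alpha_ke^k$ converges, and that $y\in H(w)$ for every cluster point $(w,y)$ of $\{(w^k,y^k)\}$.*

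*Let $W$ be continuous on $Y$ and constant on $H^{-1}(0)$. Assume that $W$ is nonincreasing along all absolutely continuous solutions of $\dot w\in H(w)$ in $Y$, and nonconstant along each solution that starts outside $H^{-1}(0)$. Then all cluster points of $\{w^k\}$ belong to $H^{-1}(0)$.*

We apply this to steps $w^{k+1}=\Pi_Y(w^k-\alpha_k\gamma^k)$ with $\mathbf E_k\|\gamma^k\|^2$ bounded by a constant. Here $\mathbf E_k$ denotes expectation given the past iterations. Put $y^k=\mathbf E_k(w^{k+1}-w^k)/\alpha_k$, and let $e^k$ be the remainder.

Since $\|w^{k+1}-w^k\|\le\alpha_k\|\gamma^k\|$, the sequence $y^k$ is bounded and $\sum\alpha_ke^k$ is a martingale bounded in $L^2$. The variational inequality of the projection gives

$$\langle y^k+\mathbf E_k\gamma^k,w'-w^k\rangle\ge-\alpha_k\mathbf E_k\|\gamma^k\|^2,\qquad w'\in Y.$$

Hence every cluster point $(w,y,\gamma)$ of $\{(w^k,y^k,\mathbf E_k\gamma^k)\}$ satisfies

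$$y\in-\gamma-N_Y(w), \tag{23}$$

where $N_Y$ is the normal cone.

**Proof of Theorem 4.1.** $1^0$. Fix $y\in X$ and $|K|\le B$, and put

$$Q_k=\|x^k-y\|^2+(u^k-K)^2/\kappa_k,\qquad I_k=\langle\xi^k,x^k-y\rangle+\eta^k(u^k-K).$$

Projections are nonexpansive and $\kappa_k$ is nondecreasing, so

$$Q_{k+1}\le Q_k-2\rho_kI_k+\rho_k^2(\|\xi^k\|^2+\kappa_kr^2).$$

By (21), the last terms have a finite expected sum, and the martingale $\sum\rho_k(I_k-\mathbf E_kI_k)$ converges a.s. So the partial sums of $\rho_k\mathbf E_kI_k$ are a.s. bounded above. By Lemma 4.1, the upper limit in (22) is at most $\Phi(K,y)$.

We have $K+rV(K,y)\ge\max\{K,-(r-1)K\}$, while $rV(0,y)\le r\bar m$. By (11), the restriction $|K|\le B$ therefore does not change the infimum of $\Phi$. A minimizing sequence of pairs $(K,y)$ gives the second relation in (22).

$2^0$. We show that the projection in (10) acts only finitely often. Put $\alpha_k=\kappa_k\rho_k$ and fix $B'\in(r\bar m,B)$. For $u^k\ge B'$, Markov's inequality gives $\mathbf E_k\eta^k\ge1-r\bar m/B'>0$.

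From some random index on, all steps, and all sums of consecutive terms $\alpha_k(\eta^k-\mathbf E_k\eta^k)$, are smaller than $(B-B')/3$ in absolute value. Since $\sum\alpha_k=\infty$, the sequence $u^k$ later visits $[-B,B')$. Each subsequent excursion above $B'$ stays below $B'+2(B-B')/3$. The lower bound is not active either, because $u^k$ increases whenever it is negative.

Thus eventually $\rho_k\eta^k=(u^k-u^{k+1})/\kappa_k$. Summation by parts shows that the partial sums of $\rho_k\eta^k$ are bounded. (The same telescoping is used in quantile tracking [8].) The martingale $\sum\rho_k(\eta^k-\mathbf E_k\eta^k)$ converges and $\mathbf E_k\eta^k=1-r\psi(u^k,x^k)$. This gives the first relation in (22).

$3^0$. Let $\kappa_k\to\infty$. Apply Lemma 4.2 with $Y=[-B,B]\times X$, steps $\alpha_k$, directions $\gamma^k=(\eta^k,\xi^k/\kappa_k)$, and

$$W(u,x)=u+r\mathbf E(M(x)-u)^+-\mathrm{CVaR}(x),\qquad H=(-\partial_uW-N_{[-B,B]})\times\{0\}.$$

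The function $W$ is continuous by (6) and convex in $u$, and $\mathbf E_k\eta^k\in\partial_uW(u^k,x^k)$. The $x$-component of $y^k$ tends to zero. Together with (23), this verifies the condition on cluster points.

Along solutions of $\dot w\in H(w)$, the component $x$ is constant and $\dot W=-\dot u^2$ a.e. The set $H^{-1}(0)$ consists of the pairs satisfying (12), and $W=0$ on it. So all cluster points satisfy (12).

Finally, $F\ge c+u$, so (22) gives $\liminf_k(c(x^k)+u^k)\le\Phi^*$. This lower limit is attained at a cluster point. □

## 5 Global convergence for random walks

By (16), the method uses exact stochastic subgradients of $\Phi$. It is not the usual subgradient method, however, because a step in $x$ also moves the coordinate $K=u-m(x)$. The step in capital has to dominate this displacement.

**Theorem 5.1** *Consider a convex or an excess-of-loss walk. Let $\kappa_k=\kappa>\ell^2/4$, $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$. Then a.s. every cluster point of method (9), (10) is a solution in the sense of Theorem 3.1. In particular it satisfies (2), and under the hypothesis of Theorem 3.1(d) its cost is at most $\mathrm{OPT}+b$.*

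*The constant $1/4$ is sharp. For every $\ell>0$ and $0<\kappa<\ell^2/4$ there is a convex walk with this $\ell$ and a unique solution, to which the method with $\rho_k=1/(k+1)$ converges with probability zero.*

**Proof.** $1^0$. Apply Lemma 4.2 on $Y=[-B,B]\times X$, with $\alpha_k=\rho_k$, $\gamma^k=(\kappa\eta^k,\xi^k)$, $W(u,x)=\Phi(u-m(x),x)$, and

$$H(u,x)=\{-(\kappa g_0+n_0,\ g):\ (g_0,g)\in\partial\Phi(u-m(x),x),\ n_0\in N_{[-B,B]}(u)\}.$$

The values of $H$ are convex, and they are closed because $|g_0|\le r$. The subdifferential relative to $R\times X$ absorbs normals to $X$ and has a closed graph. So (16) and (23) give the condition on cluster points.

By (18), at $u=B$ we have $g_0\ge1-r\bar m/B>0$. At $u=-B$ we have $g_0=1-r<0$. In both cases $n_0$ cannot cancel $\kappa g_0$. Therefore $H^{-1}(0)$ is exactly the set of solutions, and $W=\Phi^*$ on it.

$2^0$. Let $(u(t),x(t))$ solve the inclusion. On the set $\{t:|u(t)|=B\}$ we have $\dot u=0$ a.e., which the preceding signs exclude. So this set has measure zero. For almost all $t$ there is therefore a subgradient $(g_0,g)$ with $\dot u=-\kappa g_0$ and $\dot x=-g$.

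The functions $m(x(t))$ and $W(u(t),x(t))$ are absolutely continuous, and $|\dot m|\le\ell\|\dot x\|$ a.e. At a point where all these derivatives exist, the subgradient inequality, applied on both sides of $t$, gives

$$\dot W=g_0(\dot u-\dot m)+\langle g,\dot x\rangle\le-\frac{\dot u^2}{\kappa}+\frac{\ell}{\kappa}|\dot u|\,\|\dot x\|-\|\dot x\|^2 .$$

This quadratic form is negative definite because $\kappa>\ell^2/4$. Hence $W$ is nonincreasing. It is constant only along constant trajectories, which lie in $H^{-1}(0)$. Lemma 4.2 proves the first assertion.

$3^0$. For sharpness put $a=\ell/2$ and $X=\{x\in R:|ax|\le1/10\}$. Let each period terminate the process with probability $1/3$. Otherwise let $Z=U+ax$, with $U$ uniform on $[1,2]$.

All increments are positive and their expected number is 2, so $m(x)=3+\ell x$. Take

$$p=\tfrac59,\qquad c(x)=-\tfrac75ax+\tfrac12\varepsilon x^2,\qquad 0<\varepsilon<\tfrac25(a^2-\kappa).$$

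Near $(u,x)=(3/2,0)$, two claims always cause ruin. With $v=u-ax-3/2$, direct calculation gives

$$\psi=\tfrac59-\tfrac29v,\qquad \mathbf E[s_\tau;\tau<\infty]=a\left(\tfrac79+\tfrac29v\right).$$

Hence $\mathbf E\eta=\frac25v$ and $\mathbf E\xi=\varepsilon x+\frac25av$. By (16), the point $(3/2,0)$ is a solution. It is unique because $c+J$ is strictly convex and the quantile at $x=0$ is unique.

In the coordinates $(v,x)$, the mean field near this point is linear, with matrix

$$\begin{pmatrix}\frac25(a^2-\kappa)&a\varepsilon\\[2pt]-\frac25a&-\varepsilon\end{pmatrix}.$$

Its trace is positive, and its determinant is $\frac25\kappa\varepsilon>0$. So both eigenvalues have positive real parts.

Pemantle's theorem [14, Theorem 1] states that a stochastic approximation with steps of order $1/k$ converges with probability zero to a linearly unstable zero of a $C^2$ mean field. It requires that, near that point, the noise be bounded and the conditional mean of its positive part be bounded away from zero in every direction.

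Here the projections are inactive near the solution for large $k$. The vector $1\{\tau<\infty\}(1,s_\tau)$ takes only the three noncollinear values $(0,0)$, $(1,a)$ and $(1,2a)$, each with probability bounded below. So Pemantle's theorem applies. □

The displacement of $K$ can be removed without knowing $m$. Let $\widetilde M^k(\cdot)$ be the maximal loss in a second, independent simulation. Keep (9) and replace (10) by

$$u^{k+1}=\Pi_{[-B,B]}\left(u^k-\rho_k\eta^k+\widetilde M^k(x^{k+1})-\widetilde M^k(x^k)\right). \tag{24}$$

**Theorem 5.2** *Consider a convex or an excess-of-loss walk. Put*

$$\Delta^2=(\operatorname{diam}X)^2+4B^2,\qquad \Lambda^2=r^2+(1+2\Gamma^2)(1+r)^2\Gamma^2 .$$

*Run $N$ iterations of (9), (24) with $\rho_k=\Delta/(\Lambda\sqrt N)$, and let $\bar x=N^{-1}\sum_{k<N}x^k$. Then*

$$\mathbf E[c(\bar x)+u_p(\bar x)]\le\mathbf E[c(\bar x)+J(\bar x)]\le\Phi^*+\frac{\Delta\Lambda}{\sqrt N}. \tag{25}$$

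*Under the hypothesis of Theorem 3.1(d), the right side is at most $\mathrm{OPT}+b+\Delta\Lambda/\sqrt N$.*

**Proof.** Let $(K^*,x^*)$ minimize $\Phi$. Put $K^k=u^k-m(x^k)$ and $\rho=\rho_k$. Since $K^*+m(x^*)$ is a quantile,

$$K^*+m(x)\in[-\bar m,(r+1)\bar m]\subset[-B,B],\qquad x\in X.$$

The projection in (24) therefore does not increase the distance to $K^*+m(x^{k+1})$. This gives

$$|K^{k+1}-K^*|\le|K^k-K^*-\rho\eta^k+\delta^k|,$$

where

$$\delta^k=\widetilde M^k(x^{k+1})-\widetilde M^k(x^k)-m(x^{k+1})+m(x^k).$$

Given the past and the first simulation of iteration $k$, the variable $\delta^k$ has mean zero. By (6), its conditional variance is at most $2\Gamma^2\rho^2\|\xi^k\|^2$.

For $Q_k=(K^k-K^*)^2+\|x^k-x^*\|^2$, relation (16) now gives

$$\mathbf E_kQ_{k+1}\le Q_k-2\rho\,(\Phi(K^k,x^k)-\Phi^*)+\rho^2\Lambda^2 .$$

Sum over $k<N$ and use $Q_0\le\Delta^2$, as in the standard estimate [10]. The average of $\mathbf E\Phi(K^k,x^k)$ is at most $\Phi^*+\Delta\Lambda/\sqrt N$. Finally, $\Phi(K^k,x^k)\ge c(x^k)+J(x^k)$, the function $c+J$ is convex, and $u_p\le J$. □

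**Remark 5.1** Bound (25) needs no density or smoothness, and the dimension enters only through $\Delta$ and $\Gamma$. Its order in $N$ is that of one Monte Carlo estimate, which confirms the observation in [6] for the modified method. General stochastic methods under a hidden convex change of variables are studied in [7]. Here the change of variables is itself an expectation, and (24) follows it without bias.

**Remark 5.2** With an infinite horizon, a simulation has to be cut off. Let $q_T=\sup_x\mathbf P(\nu(x)>T)$. Cutting at time $T$ changes $\mathbf E\eta$ by at most $rq_T$ and $\mathbf E\xi$ by at most $r\Gamma\sqrt{q_T}$. The convergence assertion of Theorem 5.1 uses only limits of these means. It therefore remains true if simulation $k$ is cut at a time $T_k$ with $q_{T_k}\to0$.

## 6 Concluding Remarks

The frozen gradient ignores the dependence of the ruin time on the policy. For a random walk this is justified by an envelope argument, because the ruin time solves an optimal stopping problem whose value is convex. The procedure of [6], with a sufficiently large step in capital, thus solves the ruin-constrained problem globally up to a mean deficit. By Proposition 3.2, this error cannot in general be reduced by more than a factor of four in polynomial time, unless P = NP.

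The results have three limitations:

- They require the capital to be adjusted together with the policy.
- For a fixed horizon or dependent periods we prove only Theorem 4.1. It does not assert convergence of the iterates and does not cover the nonconvex excess-of-loss parametrization.
- The constants in (25) grow polynomially in $1/p$, so very small ruin probabilities still call for variance reduction.
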